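# Non-Convex Optimization with Heavy Tails: Optimal Rates without Tuning and an Additive Cost of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for critical points of a smooth non-convex objective when the gradient noise has only a bounded $p$th moment, $p\in(1,2]$. Earlier high-probability bounds multiply the optimal rate by a logarithmic factor, and they tune the algorithm using $p$ and the noise level. We remove both costs. For clipped, normalized momentum we show that $\log(1/\delta)$ enters only through additive lower-order terms. A matching lower bound determines the minimax complexity at small accuracies, for every failure probability $\delta\le 1/4$. We then give an algorithm that knows neither $p$, the noise level, the smoothness constants, nor the initial gap. With high probability it returns a point with gradient norm $O(T^{-\frac{p-1}{3p-2}})$, or $O(T^{-\frac{2p-2}{5p-3}})$ if the Hessian is Lipschitz. Its leading term is within a universal constant of the optimally tuned one. The upper bounds hold for general smooth norms.

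## 1 Heavy Tails, Confidence and Tuning

Stochastic gradient methods address the problem
$$\min_w F(w)=\mathbb E_z[f(w,z)]$$
using unbiased estimates of $\nabla F$. For non-convex $F$, the usual goal is a point with a small gradient. Under bounded variance, SGD finds a gradient of size $O(T^{-1/4})$ with $T$ samples [10]. When only a $p$th moment is finite, the optimal rate in expectation becomes $T^{-\frac{p-1}{3p-2}}$ [24].

A bound in expectation says little about one heavy-tailed run. Cutkosky and Mehta [6] combined clipping, momentum and normalization to prove that, with probability $1-\delta$,
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|_\star\le O\!\left(\frac{\log(T/\delta)}{T^{\frac{p-1}{3p-2}}}\right),\qquad\text{or}\qquad O\!\left(\frac{\log(T/\delta)}{T^{\frac{2p-2}{5p-3}}}\right)\ \text{ with a Lipschitz Hessian.}$$
They assume a bounded uncentered moment. For the first bound, later work allowed central moments [18, 22], removed the $\log T$ [20], and reached the optimal dependence on the problem constants [14]. A power of $\log(1/\delta)$ still multiplies the leading term in each case, and Hübler, Fatkhullin and He [14] note the lack of a lower bound in $\delta$. The second rate is known in expectation under central moments [12, 25].

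We go beyond these results in three ways.

First, we remove the logarithm from the leading term of both rates (Theorem 3). Confidence costs an additive $O((\log(1/\delta)/T)^{\frac{p-1}{p}})$, which is the cost of estimating a single gradient. Separations of this kind were known for sub-Gaussian noise [17] and for convex problems [23]. The key is to concentrate the *sum* of the momentum errors, without controlling each error separately.

Second, we obtain the same leading term without tuning (Theorem 7). For unknown $p$, the rate in [14, 19] is $T^{-\frac{p-1}{2p}}$, and Liu and Zhou [19] ask whether the optimal rate is attainable. We show that it is. At $p=3/2$, for example, $T^{-1/6}$ improves to $T^{-1/5}$, or to $T^{-2/9}$ with a Lipschitz Hessian. The standard route to adaptivity is a grid search, which divides the budget and loses logarithmic factors in the leading term [3, 16, 26]. We instead keep a parameter setting only while gradient samples certify that it decreases $F$.

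Third, we show that the dependence on $\delta$ in Theorem 3 is optimal (Theorem 8 and Corollary 9).

**Paper Organization:** Section 1.1 fixes the setting. Sections 2 and 3 treat known and unknown parameters, and Section 4 gives the lower bound. The appendices prove the concentration and estimation lemmas.

### 1.1 Setup and assumptions

Let $\mathcal B$ be a separable reflexive Banach space. We assume that, for some $r\in(1,2]$ and $C\ge1$, the function $\|\cdot\|_\star^r$ on the dual space is Fréchet differentiable and
$$\|x+y\|_\star^r\le\|x\|_\star^r+\langle\nabla\|x\|_\star^r,y\rangle+C^{r-1}\|y\|_\star^r.\tag{1}$$
The setting of [6] is $r=2$, and Hilbert spaces have $r=2$, $C=1$. See [15] for related work with general norms. For a dual vector $v$, let $d(v)$ be a unit vector with $\langle v,d(v)\rangle=\|v\|_\star$. Let $\mathrm{clip}_\tau(v)=v\min(1,\tau/\|v\|_\star)$, with $\mathrm{clip}_\tau(0)=0$.

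The gradient of $F$ is $L$-Lipschitz, and $F(w_1)-\inf F\le\Delta$. The Hessian is $\rho$-Lipschitz, where $\rho=\infty$ means that no second-order assumption is made. A query at $w$ returns $g(w,z)$ for a fresh sample $z$, where
$$\mathbb E[g(w,z)]=\nabla F(w),\qquad \mathbb E\|g(w,z)-\nabla F(w)\|_\star^p\le\sigma^p,\qquad p\in(1,r].$$
Here $L,\Delta,\rho,\sigma$ are any valid positive upper bounds. We write $q=p/(p-1)$.

We use two standard consequences of smoothness. The second is [6, Lemma 1].
$$\|\nabla F(w)\|_\star^2\le2L\,(F(w)-\inf F),\tag{2}$$
$$F(w-\eta d(m))\le F(w)-\eta\|\nabla F(w)\|_\star+2\eta\|m-\nabla F(w)\|_\star+L\eta^2/2.\tag{3}$$

Our target is the logarithm-free rate
$$\mathcal R_T=\sqrt{\frac{L\Delta}{T}}+\min\left\{\left(\frac{C\sigma^qL\Delta}{T}\right)^{\frac{p-1}{3p-2}},\ \left(\frac{C\sigma^q\sqrt\rho\,\Delta}{T}\right)^{\frac{2p-2}{5p-3}}\right\}.$$
For an accuracy $\epsilon>0$, define
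$$\lambda=\max\left\{\frac\epsilon L,\sqrt{\frac\epsilon\rho}\right\},\quad N_L=\frac{L\Delta}{\epsilon^2},\quad N=\frac{\Delta}{\epsilon\lambda}=\min\left\{N_L,\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}\right\},\quad B=\left\lceil C\Big(\frac\sigma\epsilon\Big)^q\right\rceil.$$
The two exponents in $\mathcal R_T$ equal $1/(q+2)$ and $1/(q+3/2)$. So $\epsilon\ge2\mathcal R_T$ gives $N_L\le T/4$ and $NC(\sigma/\epsilon)^q\le T/4$, and hence
$$\epsilon\ge2\mathcal R_T\quad\Longrightarrow\quad T\ge\max\{N_L,NB\}.\tag{4}$$
The symbol $\lesssim$ hides only universal constants.

## 2 Normalized Momentum with an Additive Cost of Confidence

In this section the problem parameters are known. The noise in a momentum estimate is an exponential moving average. Bounding it at every step costs a logarithmic factor, but the descent argument only needs its average over time. The following lemma, proved in Appendix A, controls that average directly.

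**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be adapted dual vectors with $\|\xi_t\|_\star\le R$, $\mathbb E_{t-1}\|\xi_t\|_\star^p\le\nu^p$ and $\|\mathbb E_{t-1}\xi_t\|_\star\le\beta$, where $R,\nu>0$. Let $\alpha\in(0,1]$, $u_0=0$ and $u_t=(1-\alpha)u_{t-1}+\alpha\xi_t$. For any $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\frac1n\sum_{t=1}^n\|u_t\|_\star\le3\nu(C\alpha)^{1/q}+\beta+\frac{\nu^p}{R^{p-1}}+\frac{R\ell}{n}.$$

We initialize the momentum with the classical metric median of means (see [13]). Given $k$ points, draw around each one the smallest closed ball that contains more than $k/2$ of them. Their *median* is a point whose ball is smallest. Let $\mathrm{Est}(w,k,b)$ be the median of $k$ independent averages of $b$ stochastic gradients at $w$. Appendix A also proves the following bound.

**Lemma 2.** *Let $\theta_b=270\,\sigma(C/b)^{1/q}$. Then $\|\mathrm{Est}(w,k,b)-\nabla F(w)\|_\star\le\theta_b$ with probability at least $1-e^{-k}$.*

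Apart from the choice of $m_0$, our first algorithm is Algorithm 2 of [6], which builds on gradient transport [2, 5]. We use it for both smoothness classes.

> **Algorithm 1: Clipped, normalized, transported momentum**
>
> **Input:** $w_1$, $m_0$, learning rate $\eta$, weight $\alpha\in(0,1]$, threshold $\tau$, length $n$.
>
> Set $w_0=w_1$. For $t=1,\dots,n$:
> 1. $x_t=w_t+\frac{1-\alpha}{\alpha}(w_t-w_{t-1})$.
> 2. $m_t=(1-\alpha)m_{t-1}+\alpha\,\mathrm{clip}_\tau(g(x_t,z_t))$.
> 3. $w_{t+1}=w_t-\eta\,d(m_t)$.

**Theorem 3.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $\ell=\lceil\log(2/\delta)\rceil$. Suppose*
$$T\ge\max\left\{N_L,\ NB,\ \ell\big(4B+18\sqrt{N_L}\big)\right\}.\tag{5}$$
*Run Algorithm 1 with $n=T$, $m_0=\mathrm{Est}(w_1,\ell,B)$, $\eta=\Delta/(\epsilon T)$, $\alpha=1/B$ and $\tau=270\epsilon T/\ell$. This takes at most $2T$ queries, and with probability at least $1-\delta$ it gives $\frac1T\sum_t\|\nabla F(w_t)\|_\star\le10^4\epsilon$.*

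*In particular, for every $T\ge8\ell$ there is a choice of $\epsilon$ for which, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|_\star\lesssim\mathcal R_T+\sigma\left(\frac{C\ell}{T}\right)^{\frac{p-1}{p}}+\frac{\ell\sqrt{L\Delta}}{T}.\tag{6}$$

For a fixed smooth problem, the rate $T^{-\frac{p-1}{3p-2}}$ therefore holds with failure probability as small as $\exp(-T^{\frac{2p-2}{3p-2}})$. We derive the theorem from a more flexible statement, which Section 3 also uses.

**Lemma 4.** *Let $\epsilon,\ell>0$, $T\ge\max\{N_L,NB\}$ and $\ell(4B+18\sqrt{N_L})\le n\le T$. Run Algorithm 1 from any fixed $w_1,m_0$ with $F(w_1)-\inf F\le\Delta$, using*
$$\eta\le\frac{\Delta}{\epsilon T},\qquad B\le\frac1\alpha\le2B,\qquad\tau=\frac{an}{\ell},\qquad\text{where } a\ge\max\{\epsilon,\|m_0-\nabla F(w_1)\|_\star\}.$$
*Then with probability at least $1-e^{-\ell}$,*
$$\frac1n\sum_{t=1}^n\|\nabla F(w_t)\|_\star\le\frac{F(w_1)-F(w_{n+1})}{\eta n}+35a.$$

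*Proof.* The hypotheses give $\tau\ge\epsilon B$ and
$$L\eta\le\epsilon,\qquad\eta/\alpha\le2\lambda,\qquad\sigma(C\alpha)^{1/q}\le\epsilon,\qquad\sigma^p/\tau^{p-1}\le\epsilon.$$

We begin with the noise. Write $g_t=g(x_t,z_t)$ and $\zeta_t=g_t-\nabla F(x_t)$. Let $I_t$ be the indicator of $\|\nabla F(x_t)\|_\star\le\tau/2$, which is determined before $z_t$ is drawn. Define
$$\xi_t=I_t\,\big(\mathrm{clip}_\tau(g_t)-\nabla F(x_t)\big).$$
When $I_t=1$,
$$\|\mathrm{clip}_\tau(g_t)-g_t\|_\star=(\|g_t\|_\star-\tau)_+\le\|\zeta_t\|_\star\mathbf 1[\|\zeta_t\|_\star>\tau/2].$$
Thus $\|\xi_t\|_\star\le\min\{2\tau,2\|\zeta_t\|_\star\}$ and $\|\mathbb E_{t-1}\xi_t\|_\star\le2\sigma^p/\tau^{p-1}\le2\epsilon$. Apply Lemma 1 with $R=2\tau$, $\nu=2\sigma$ and $\beta=2\epsilon$. With probability at least $1-e^{-\ell}$,
$$\frac1n\sum_{t=1}^n\|u_t\|_\star\le6\epsilon+2\epsilon+2\epsilon+2a\le12a.\tag{7}$$
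We work on this event from now on.

Next we bound the drift. Define
$$S_t=(1-\alpha)\nabla F(w_{t-1})+\alpha\nabla F(x_t)-\nabla F(w_t).$$
We have $\|w_{t-1}-w_t\|\le\eta$ and $\|x_t-w_t\|\le(1-\alpha)\eta/\alpha$, so $\|S_t\|_\star\le2L\eta$. If $\rho<\infty$, expand both gradients around $w_t$. The linear terms cancel because $w_t=(1-\alpha)w_{t-1}+\alpha x_t$, which leaves
$$\|S_t\|_\star\le\frac{\rho\eta^2}{2}\left(1-\alpha+\frac{(1-\alpha)^2}{\alpha}\right)\le\frac{\rho\eta^2}{2\alpha}.$$
Together these give $\|S_t\|_\star/\alpha\le\min\{4L\lambda,2\rho\lambda^2\}\le4\epsilon$.

Finally, we show by induction that every $I_t$ equals one, in the manner of [11, 22]. Suppose $I_1=\dots=I_k=1$ for some $0\le k\le n$. For $t\le k$, the error $E_t=m_t-\nabla F(w_t)$ satisfies
$$E_t=(1-\alpha)E_{t-1}+\alpha\xi_t+S_t.$$
Unrolling gives $\|E_t\|_\star\le a+\|u_t\|_\star+4\epsilon$, so $\sum_{t=1}^k\|E_t\|_\star\le17an$ by (7). Summing (3) yields
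$$F(w_{k+1})\le F(w_1)-\eta\sum_{t=1}^k\|\nabla F(w_t)\|_\star+35a\eta n.\tag{8}$$
Since $\eta n\le\Delta/\epsilon$, it follows that $F(w_{k+1})-\inf F\le36\Delta a/\epsilon$. If $k<n$, then (2) gives
$$\|\nabla F(x_{k+1})\|_\star\le\sqrt{72L\Delta a/\epsilon}+L\eta/\alpha\le a\big(9\sqrt{N_L}+2B\big)\le\tau/2.$$
So $I_{k+1}=1$, and the induction continues. Inequality (8) at $k=n$ is the claim. ∎

*Proof of Theorem 3.* The initialization takes $\ell B\le T$ queries. By Lemma 2, its error is at most $270\epsilon$ except with probability $e^{-\ell}$. Lemma 4 with $a=270\epsilon$ then bounds the average gradient norm by $\epsilon+35a\le10^4\epsilon$, except with a further probability $e^{-\ell}$.

For (6), take $\epsilon$ to be $100$ times its right side. Then $18\ell\sqrt{N_L}\le0.18T$ and $4\ell B\le4\ell+4T/10^4$. Together with (4) and $T\ge8\ell$, this verifies (5). ∎

## 3 Unknown Problem Parameters

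We now run Algorithm 1 in short trials and use their outcomes to choose $\eta$, $\alpha$ and $\tau$. This requires two measurements, both analyzed in Appendix B. Fix integers $b,h\ge1$ and let $\ell=2^h$.

The first measurement picks a good iterate by a knockout tournament, an idea from noisy search [9]. The procedure $\mathrm{Select}(w_1,\dots,w_n)$ draws $\ell$ entries independently and uniformly and places them in a fixed binary bracket. In round $i=1,\dots,h$, each survivor $w$ receives a fresh score $\|\mathrm{Est}(w,2^{i+2},b)\|_\star$, and the lower score in each pair advances. The output is the winner $y$ and its last score $\gamma'$.

**Lemma 5.** *Select uses $8h\ell b$ queries. With probability at least $1-e^{-\ell}$,*
$$\|\nabla F(y)\|_\star-\theta_b\le\gamma'\le\frac6n\sum_{t=1}^n\|\nabla F(w_t)\|_\star+3h\theta_b.$$

The second measurement estimates the decrease in $F$. Stochastic line searches such as [21] query function values, which our oracle does not provide. We instead sample gradients at random points of a segment, as in [7], and we stratify those points. For $v=w-w'$, let $\mathrm{Drop}(w,w')$ be the median of $\ell$ independent copies of
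$$Z=\frac1b\sum_{i=1}^b\langle g(w'+U_iv,z_i),v\rangle,\qquad U_i\sim\mathrm{Uniform}\left[\tfrac{i-1}b,\tfrac ib\right]\text{ independently}.$$

**Lemma 6.** *Drop uses $\ell b$ queries. With probability at least $1-e^{-\ell}$,*
$$\big|\mathrm{Drop}(w,w')-(F(w)-F(w'))\big|\le\|v\|\left(\theta_b+90L\|v\|\,b^{-3/2}\right).$$

On a very long segment the samples can miss a narrow rise in $F$, so Drop cannot be trusted at large learning rates. The algorithm therefore starts with a tiny learning rate and raises it only after a certified decrease.

Its inputs are $w_1$, a budget $T\ge2$, the failure probability $\delta$, and an integer $\kappa\ge J:=\lceil\log_2T\rceil$. The default is $\kappa=J$. Let $K=32\kappa J$, let $\ell=2^h$ be the least power of two with $\ell\ge\log(5K/\delta)$, and set
$$\Lambda=Kh\ell,\qquad b=\lfloor T/(32\Lambda)\rfloor,\qquad n=8h\ell b.$$

> **Algorithm 2: Certified warm-up and decay**
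>
> Set $w=\hat w=w_1$, $\gamma=\|\mathrm{Est}(w_1,\ell,b)\|_\star$ and $\eta=4^{-\kappa}$.
>
> **Trial$(\eta,\alpha)$.** Put $a=\gamma/1000$. Run Algorithm 1 from $w$ for $n$ steps, with $m_0=\mathrm{Est}(w,\ell,b)$ and $\tau=an/\ell$. Let $w'$ be its endpoint. Apply Select to its first $n$ iterates to get $(y,\gamma')$.
> - If $\gamma'\le\gamma/2$, the trial is a *record*: set $(\hat w,\gamma)=(y,\gamma')$.
> - Otherwise, if $\mathrm{Drop}(w,w')\ge40a\eta n$, the trial is *accepted*: set $w=w'$.
> - Otherwise the trial is *rejected*.
>
> **Sweep$(\eta)$.** For each $\alpha=1,\frac12,\dots,2^{1-J}$, repeat Trial$(\eta,\alpha)$ until it is rejected.
>
> **Warm-up.** Run Sweep$(\eta)$. Whenever a trial is accepted, double $\eta$ and restart the sweep. Warm-up ends when a sweep is completed.
>
> **Decay.** Repeatedly halve $\eta$ and run Sweep$(\eta)$.
>
> Stop after $K$ trials in total, and return $\hat w$.

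The algorithm uses none of $p,\sigma,L,\rho,\Delta,r,C$.

**Theorem 7.** *Suppose $T\ge32\Lambda$ and $4^{-\kappa}\le\Delta/L\le4^\kappa$. Algorithm 2 uses at most $T$ queries, and with probability at least $1-\delta$,*
$$\|\nabla F(\hat w)\|_\star\lesssim\mathcal R_T+h\,\sigma\left(\frac{C\Lambda}{T}\right)^{\frac{p-1}{p}}+\sqrt{L\Delta}\left(\frac\Lambda T\right)^{3/4}.\tag{9}$$

With the default $\kappa$, we have $\ell=O(\log(\log(T)/\delta))$ and $\Lambda=O(\ell\log\ell\,\log^2T)$. For a fixed problem and $\delta\ge1/\mathrm{poly}(T)$, the last two terms of (9) are then $o(\mathcal R_T)$. Adaptivity, high probability and the selection of one output point together cost only a universal constant in the leading term.

The condition on $\Delta/L$ excludes no problem. It holds automatically once $T^2\ge\max\{\Delta/L,L/\Delta\}$. For smaller $T$, the theorem applies with the valid upper bounds $\max\{\Delta,4^{-\kappa}L\}$ and $\max\{L,4^{-\kappa}\Delta\}$. Increasing $\kappa$ changes only the lower-order terms.

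The proof rests on a simple accounting. Each parameter setting is rejected at most twice, and every accepted trial uses up part of the same gap $\Delta$, whichever setting produced it.

*Proof of Theorem 7.* We have $b\ge1$ and $T/(8K)\le n\le T/(4K)$. Initialization uses at most $n$ queries and each trial uses at most $3n$, so the budget is respected. Set
$$\epsilon=\max\left\{2\mathcal R_T,\ 3h\theta_b,\ 10\sqrt{L\Delta}\,b^{-3/4}\right\}.$$
Since $b\ge T/(64\Lambda)$, this is at most a universal constant times the right side of (9).

By (4), $T\ge\max\{N_L,NB\}$. Also $B\le b$ and $100N_L\le b^{3/2}$, so
$$\ell\big(4B+18\sqrt{N_L}\big)\le6\ell b\le n.$$
These are the size conditions of Lemma 4. Moreover $2B\le T/2$, so each sweep includes a weight $\alpha_*$ with $B\le1/\alpha_*\le2B$.

Call a subroutine call a failure if the hypotheses of its lemma (2, 4, 5 or 6) hold but the conclusion does not. Given the past, each call fails with probability at most $e^{-\ell}$. There are at most $4K+1$ calls, counting each Select as one. So with probability at least $1-\delta$ none fails, and we assume this.

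At all times $\|\nabla F(\hat w)\|_\star\le\gamma+\epsilon$, and $\gamma$ never increases. It suffices to show that $\gamma\le1000\epsilon$ at some time. Suppose otherwise, so that $a>\epsilon$ in all $K$ trials. Define
$$\eta_*=\frac{\Delta}{\epsilon T},\qquad\bar\eta=\frac{\Delta}{\epsilon n}.$$
By (2), the initial $\gamma$ is at most $\sqrt{2L\Delta}+\epsilon$. Hence $\sqrt{L\Delta/T}\le\epsilon\le\sqrt{L\Delta}$, which implies
$$4^{-\kappa}\le\frac{\sqrt{\Delta/L}}{T}\le\eta_*\le\bar\eta\le\sqrt{T\Delta/L}\le4^\kappa.\tag{10}$$

*Accepted trials decrease $F$.* We claim that every trial starts with $F(w)\le F(w_1)$ and $\eta\le\bar\eta$. This holds initially by (10). If it holds for a trial, then $\|w-w'\|\le\eta n\le\Delta/\epsilon$, and Lemma 6 gives
$$\big|\mathrm{Drop}(w,w')-(F(w)-F(w'))\big|\le\eta n\left(\theta_b+90\epsilon N_Lb^{-3/2}\right)\le2\epsilon\eta n.\tag{11}$$
An accepted trial therefore satisfies
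$$F(w)-F(w')\ge38\,\epsilon\eta n.\tag{12}$$
The left side is at most $\Delta$, so acceptance forces $\eta\le\bar\eta/38$. Only an acceptance can move $w$ or double $\eta$, and the claim follows by induction.

*No sweep with $\eta\le\eta_*$ is completed.* Consider Trial$(\eta,\alpha_*)$ with $\eta\le\eta_*$, and put $P=(F(w)-F(w'))/(\eta n)$. Lemma 4 applies, because $F(w)-\inf F\le\Delta$ and $a>\epsilon\ge\theta_b$. Combining it with Lemma 5,
$$\gamma'\le6(P+35a)+\epsilon\le6P+211a.$$
If the trial is not a record, then $\gamma'>500a$, and so $P>48a$. By (11), $\mathrm{Drop}(w,w')\ge46a\eta n$, and the trial is accepted. This trial is thus never rejected, so the sweep cannot finish.

Each learning rate in the decay phase is half of one whose sweep was completed, so it exceeds $\eta_*/2$. By (10), all learning rates used in either phase are powers of two in $[4^{-\kappa},4^\kappa]$. There are at most $5\kappa$ of them.

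*Counting the trials.* There are four kinds.

- Each record at least halves $\gamma$, which starts below $3T\epsilon$ and stays above $1000\epsilon$. There are at most $\kappa$ records.
- Warm-up has at most one acceptance per learning rate, so at most $5\kappa$ in total.
- Each learning rate is swept at most once in each phase, with at most $J$ rejections per sweep. There are at most $10\kappa J$ rejections.
- By (12), each acceptance during decay lowers $F(w)$ by at least $19\epsilon\eta_*n=19n\Delta/T$. There are at most $T/(19n)<K/2$ of these.

The total is less than $16\kappa J+K/2=K$. This is a contradiction, since the algorithm performs $K$ trials. Hence $\|\nabla F(\hat w)\|_\star\le1001\epsilon$. ∎

## 4 A Matching Lower Bound

In this section the norm is Euclidean and the dimension is unrestricted. Consider randomized algorithms that make at most $T$ queries and then report between $1$ and $T$ points. Let $T^*(\epsilon,\delta)$ be the least $T$ for which such an algorithm, on every instance with parameters $(p,\sigma,L,\rho,\Delta)$, reports points of average gradient norm at most $\epsilon$ with probability at least $1-\delta$.

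**Theorem 8.** *There is a constant $c_p>0$, depending only on $p$, such that whenever $\epsilon\le c_p\sigma$, $N\ge1/c_p$ and $\delta\le1/4$,*
$$T^*(\epsilon,\delta)\ge c_p\big(N+\log(1/\delta)\big)(\sigma/\epsilon)^q.$$

The first term rescales the construction of Arjevani et al. [1], as was done for $\rho=\infty$ in [19, 24]. The second adapts the two-point argument from mean estimation [8].

We quote the following fact from [1, Sections 3–4]. The Hessian bound for the same function is from [4, Section 4].

> There is a universal $c_1\ge1$ with the following property. For every integer $M\ge4$ and $\phi\in(0,1]$, there is a distribution over functions $H$ and vector fields $v$ on a Euclidean space such that:
>
> (i) $H(0)-\inf H\le12M$, both $\nabla H$ and $\nabla^2H$ are $c_1$-Lipschitz, and $\|v(x)\|\le23$ for all $x$.
>
> (ii) Give any randomized algorithm the oracle $\nabla H(x)+(z/\phi-1)v(x)$, where $z\sim\mathrm{Bernoulli}(\phi)$. With probability at least $1/2$, all of its first $(M-2)/(2\phi)$ queries have $\|\nabla H\|\ge1/2$.

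*Proof of Theorem 8.* Set $\mu=4c_1\lambda$, $M=\lfloor N/(192c_1)\rfloor$ and $\phi=(184\epsilon/\sigma)^q$. For small $c_p$ we have $M\ge4$ and $\phi\le1/2$. Given any pair $(H,v)$ satisfying (i), let $w_1=0$ and
$$F(w)=4\epsilon\mu H(w/\mu),\qquad g(w,z)=\nabla F(w)+4\epsilon(z/\phi-1)\,v(w/\mu).$$
The gap of $F$ is at most $192c_1\epsilon\lambda M\le\Delta$. Its gradient and Hessian have Lipschitz constants at most $\epsilon/\lambda\le L$ and $\epsilon/\lambda^2\le\rho$. Since $\mathbb E|z/\phi-1|^p\le2\phi^{1-p}$, the $p$th moment of the noise is at most $2(92\epsilon)^p\phi^{1-p}\le\sigma^p$. So this is a valid instance.

Take an algorithm that succeeds with budget $T$. First draw $(H,v)$ from the distribution above, and count the reported points as additional queries. If $2T\le(M-2)/(2\phi)$, then by (ii) all reported gradients have norm at least $2\epsilon$ with probability at least $1/2$. This contradicts $\delta\le1/4$, so $T\ge M/(8\phi)$.

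Next take $H=\sin$ or $H=\cos$ on $\mathbb R$, with $v=H'$. Both pairs satisfy (i), and now $g(w,z)=zF'(w)/\phi$. Run the algorithm on the two instances with the same randomness. With probability at least $(1-\phi)^T\ge e^{-2\phi T}$, every answer is zero and the two reports coincide. Because $|\sin|+|\cos|\ge1$, a common report has average gradient norm at least $2\epsilon$ on one of the instances. Thus $2\delta\ge e^{-2\phi T}$, which gives $T\ge\log(1/\delta)/(4\phi)$.

Averaging the two lower bounds proves the theorem. ∎

**Corollary 9.** *Fix $(p,\sigma,L,\rho,\Delta)$. There is $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and all $\delta\le1/4$,*
$$T^*(\epsilon,\delta)=\Theta\left(\left(\min\left\{\frac{L\Delta}{\epsilon^2},\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}\right\}+\log\frac1\delta\right)\left(\frac\sigma\epsilon\right)^{\frac p{p-1}}\right),$$
*where the hidden constants depend only on $p$.*

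*Proof.* Since $q\ge2$, for small $\epsilon$ we have $N_L\le NB$ and $\sqrt{N_L}\le B$. Apply Theorem 3 at accuracy $\epsilon/10^4$, and Theorem 8 at accuracy $\epsilon$. ∎

## 5 Conclusion

Under heavy-tailed noise, high confidence adds a term to the complexity of finding critical points, and we have identified that term up to constants at small accuracies. The optimal leading term can also be reached without knowing the tail index or the other problem constants, for smooth and second-order smooth objectives at once.

Some gaps remain. Corollary 9 concerns the average gradient norm with known parameters. For a single output with unknown parameters, the confidence term in (9) carries extra logarithmic factors, and we do not know whether they are necessary. We also make no optimality claim for the noise-free lower-order terms, and we have not optimized the numerical constants.

## A A Concentration Bound for Moving Averages

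We use a standard smoothing of the norm. For $s>0$, let
$$\Psi(x)=(s^r+\|x\|_\star^r)^{1/r}-s.$$
Since $\Psi(x)+s$ is a norm of the pair $(s,x)$, the function $\Psi$ is convex and $1$-Lipschitz. It also satisfies $\Psi\ge0$, $\Psi(0)=0$ and $\|x\|_\star\le\Psi(x)+s$.

**Lemma 10.** *Let $\mathbb E\|\xi\|_\star^p\le\nu^p$ and $s=\nu(C\alpha)^{1/q}>0$. For every fixed $x$,*
$$\mathbb E\,\Psi(x+\alpha\xi)\le\Psi(x)+\alpha\big(\|\mathbb E\xi\|_\star+2s\big).$$

*Proof.* Let $Q(y)=\Psi(x+y)-\Psi(x)-\langle\nabla\Psi(x),y\rangle$. The Lipschitz property gives $Q(y)\le2\|y\|_\star$. Concavity of $t\mapsto t^{1/r}$ and (1) give
$$\Psi(x+y)-\Psi(x)\le\frac{\langle\nabla\|x\|_\star^r,y\rangle+C^{r-1}\|y\|_\star^r}{r(\Psi(x)+s)^{r-1}},$$
so also $Q(y)\le\|y\|_\star(C\|y\|_\star/s)^{r-1}$. Since $p\le r$, we have $\min\{2,t^{r-1}\}\le2t^{p-1}$ for all $t\ge0$. Therefore
$$\mathbb E\,Q(\alpha\xi)\le2\alpha\nu^p(C\alpha/s)^{p-1}=2\alpha s.$$
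The linear term has expectation at most $\alpha\|\mathbb E\xi\|_\star$. ∎

*Proof of Lemma 1.* Take $s=\nu(C\alpha)^{1/q}$ and define
$$Y_t=\frac{\Psi(u_t)-\Psi((1-\alpha)u_{t-1})}{\alpha}.$$
Convexity and $\Psi(0)=0$ give $\Psi(u_t)-(1-\alpha)\Psi(u_{t-1})\le\alpha Y_t$. Sum over $t$ and discard the nonnegative term $(1-\alpha)\Psi(u_n)$. This shows $\sum_t\Psi(u_t)\le\sum_tY_t$, and so
$$\sum_{t=1}^n\|u_t\|_\star\le ns+\sum_{t=1}^nY_t.\tag{13}$$

We have $|Y_t|\le\|\xi_t\|_\star\le R$, and hence $\mathbb E_{t-1}Y_t^2\le\nu^pR^{2-p}$. Lemma 10 gives $\mathbb E_{t-1}Y_t\le\beta+2s$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_{t-1}e^{Y_t/R}\le\exp\left(\frac{\beta+2s}{R}+\frac{\nu^p}{R^p}\right).$$
Iterate this bound and apply Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\sum_{t=1}^nY_t\le n\left(\beta+2s+\frac{\nu^p}{R^{p-1}}\right)+R\ell.$$
Substituting into (13) finishes the proof. ∎

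*Proof of Lemma 2.* Let $\zeta_1,\dots,\zeta_b$ be independent and centered, with $\mathbb E\|\zeta_i\|_\star^p\le\sigma^p$. Applying Lemma 10 $b$ times with $\alpha=1/b$ gives
$$\mathbb E\Big\|\frac1b\sum_{i=1}^b\zeta_i\Big\|_\star\le3\sigma(C/b)^{1/q}=\theta_b/90.\tag{14}$$

Now let $v_1,\dots,v_k$ be independent points in a normed space with $\mathbb E\|v_i-\mu\|\le\vartheta$. Call $v_i$ good if $\|v_i-\mu\|\le30\vartheta$. By Markov's inequality and a union bound over subsets, more than half of the points are good except with probability $2^k30^{-k/2}\le e^{-k}$. In that case the ball around any good point has radius at most $60\vartheta$. The median's ball is no larger, and it contains a good point. Thus
$$\|\mathrm{median}-\mu\|\le90\vartheta\quad\text{with probability at least }1-e^{-k}.\tag{15}$$
The lemma follows from (14) and (15). ∎

## B Proofs for Section 3

*Proof of Lemma 5.* Round $i$ uses $2^{h-i+1}\cdot2^{i+2}b=8\ell b$ queries, which gives the stated cost.

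Let $A=\frac1n\sum_t\|\nabla F(w_t)\|_\star$. Let $\pi_i$ be the probability that the winner of a given match in round $i$ has gradient norm above $6A+2i\theta_b$, where $i=0$ refers to a sampled entry. We show by induction that $\pi_i\le\frac12e^{-2^i}$.

Markov's inequality gives $\pi_0\le1/6\le\frac12e^{-1}$. In round $i\ge1$, the two entrants of a match are independent. If one of them meets the bound for round $i-1$, and both scores are within $\theta_b$ of the true norms, then the winner meets the bound for round $i$. So Lemma 2 gives
$$\pi_i\le\pi_{i-1}^2+2e^{-2^{i+2}}\le\tfrac14e^{-2^i}+\tfrac14e^{-2^i}.$$

In particular, $\|\nabla F(y)\|_\star\le6A+2h\theta_b$ except with probability $\frac12e^{-\ell}$. Both scores in the final round are accurate to within $\theta_b$ except with probability $2e^{-4\ell}\le\frac12e^{-\ell}$. These two events imply the claim. ∎

*Proof of Lemma 6.* Let $\psi(t)=\langle\nabla F(w'+tv),v\rangle$. This function is $L\|v\|^2$-Lipschitz, and $\int_0^1\psi=F(w)-F(w')$.

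The average $\frac1b\sum_i\psi(U_i)$ is an unbiased estimate of this integral. The variables $\psi(U_i)$ are independent, and each lies in an interval of length $L\|v\|^2/b$. The standard deviation of their average is therefore at most $L\|v\|^2b^{-3/2}$.

Conditionally on the $U_i$, (14) gives $\mathbb E|Z-\frac1b\sum_i\psi(U_i)|\le\|v\|\theta_b/90$. Hence
$$\mathbb E\big|Z-(F(w)-F(w'))\big|\le\|v\|\left(\theta_b/90+L\|v\|b^{-3/2}\right).$$
Applying (15) with $k=\ell$ completes the proof. ∎
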